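# Which Ontology-Mediated Queries with Functional Roles are Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Feier, Lutz, and Pieris proved that, unless FPT = W[1], a recursively enumerable class of ontology-mediated queries (OMQs) based on $\mathcal{ELHI}_\bot$ and unions of conjunctive queries is fixed-parameter tractable exactly if it has bounded tree width up to equivalence. They left the case of functional roles open. We settle it for the description logic Horn-$\mathcal{ALCHIQ}$, with standard names and arbitrary data schemas. From every OMQ one can compute finitely many hypergraphs such that evaluating the OMQ and solving constraint satisfaction problems on these hypergraphs reduce to each other in near-linear time. This needs no complexity assumption. Under the Exponential Time Hypothesis, it implies that a recursively enumerable class is fixed-parameter tractable exactly if it has bounded *functional width* up to equivalence. This variant of submodular width is computable, and tree width cannot replace it. We also answer a second question of the same authors: when the schema is not full, evaluation can be NP-complete for $\mathcal{EL}$ OMQs that are equivalent to OMQs of tree width one.

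## I. Introduction

An ontology-mediated query (OMQ) consists of an ontology, a schema for the data, and an actual query, here a union of conjunctive queries (UCQ). The ontology is usually written in a description logic (DL). Evaluating OMQs is intractable in general, so one would like to know for which classes of OMQs it is in PTime, or at least fixed-parameter tractable (FPT) in the size of the OMQ.

Building on Grohe's theorem [4], Barceló, Feier, Lutz, and Pieris gave two answers for recursively enumerable classes, both assuming FPT ≠ W[1]. In $(\mathcal{ELHI}_\bot,\mathrm{UCQ})$, a class is in FPT iff its members are equivalent to OMQs of bounded tree width [1, Theorem 4]. In $(\mathcal{ELH}^{dr}_\bot,\mathrm{UCQ})$ with the full schema, the same condition characterizes PTime [1, Theorem 8]. They asked for a classification for DLs with functional roles, and whether the second result needs the full schema.

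Functional roles are a basic modeling feature, and they obstruct the known proofs. The hardness reductions copy constants freely, whereas a database in which a functional role has two values is inconsistent and entails every query. The tractable side changes too, since functional roles can encode relations of any arity.

We consider Horn-$\mathcal{ALCHIQ}$, which contains $\mathcal{ELHI}_\bot$, DL-Lite$^{\mathcal F}$, and $\mathcal{ELIHF}$. The schema and the arity of the query are unrestricted. Our results are the following.

1. For every OMQ $Q$ one can compute a finite set of hypergraphs such that evaluating $Q$ and solving the constraint satisfaction problems (CSPs) on these hypergraphs reduce to each other in near-linear time (Theorem 4). This is unconditional.
2. Under the Exponential Time Hypothesis (ETH), a recursively enumerable class of OMQs is in FPT iff its members are equivalent to OMQs of bounded *functional width* (Theorem 3). Some classes in FPT have unbounded tree width even up to equivalence (Proposition 1).
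3. An equivalent OMQ of minimum functional width can be computed, and it uses the original ontology (Theorems 2 and 6).
4. The PTime characterization of [1] fails once a single concept name is left out of the schema, unless P = NP. This happens already for a fixed $\mathcal{EL}$-ontology (Theorem 5).

ETH is a stronger assumption than FPT ≠ W[1]. It enters only through Marx's lower bound for CSPs [5]. For ontologies without at-most restrictions our reduction yields W[1]-hardness, so the FPT characterization of [1] is a special case.

The closest later results extend that characterization to guarded tuple-generating dependencies. Barceló et al. [2] treat bounded arity. Feier [3] treats unbounded arity under ETH, building on [5] and [6]. These languages cannot express functionality. For DL-Lite$^{\mathcal F}$, [1] derives from Figueira's work [7] a sufficient condition for FPT, which requires Boolean queries, the full schema, and an unchanged ontology. Our upper bound removes all three requirements. Enumeration after linear preprocessing has been studied under functional dependencies [8], [10] and for DLs with functional roles [9], with lower bounds for self-join free queries.

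Several ingredients come from earlier work. Closing atoms under functional dependencies is the extension used in [8] and [9]; see also [11]. Submodular functions that respect dependencies appear in [12]. Our rewriting lemma is a variant of that of Eiter et al. [13], and immersions and folding are borrowed from Stallings [14]. Our extremal choice of a hard database descends from the 'injectively only' matches of [1] and the characteristic databases of [3]. The new step is to make this choice among covers of a fixed database, which preserve both consistency and all derived facts.

The proof of the rewriting lemma is in the appendix.

## II. Preliminaries

### A. Databases and Queries

***Databases.*** A *structure* $\mathcal E$ is a domain with a set of facts $A(a)$ and $r(a,b)$, where $A$ is a concept name and $r$ a role name. We write $r^-(a,b)$ for $r(b,a)$, and $\mathcal E|_X$ for the substructure induced by $X$. A *database* is a finite non-empty structure in which every element occurs in a fact. A *schema* $\mathbf S$ is a finite set of concept and role names, and an $\mathbf S$-database uses only these. Finiteness is harmless: symbols that occur in neither the ontology nor the query only contribute constants, so one concept name can stand for all of them.

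The *Gaifman graph* of a structure joins distinct elements that share a fact. A *cell* of a graph is a singleton set of vertices or an edge. The cells of a structure are those of its Gaifman graph.

***Queries.*** A *conjunctive query (CQ)* is a finite non-empty structure whose elements are called variables, with a tuple of *answer variables*. The tuple may contain repetitions. A *UCQ* $q$ is a finite, possibly empty set of CQs of the same arity. We write $\mathbf a\in q(\mathcal E)$ if some CQ in $q$ has a homomorphism to $\mathcal E$ that sends its answer tuple to $\mathbf a$. As in [1], the tree width of a CQ is measured after deleting the answer variables.

### B. Description Logics and OMQs

A *role* is a role name or its inverse. We use Horn-$\mathcal{ALCHIQ}$ in the usual normal form [13], together with role disjointness. An *ontology* is thus a finite set of axioms

$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad A\sqsubseteq\forall r.B,$$
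$$A\sqsubseteq(\le 1\,r.B),\qquad r\sqsubseteq s,\qquad r_1\sqcap\dots\sqcap r_n\sqsubseteq\bot,$$

where $A,A_i,B$ are concept names, $\top$, or $\bot$, and $r,r_i,s$ are roles. The semantics is standard.

For an *at-most restriction* $\gamma=A\sqsubseteq(\le1\,r.B)$, call $b$ a *$\gamma$-successor* of $a$ if $A(a)$, $r(a,b)$, and $B(b)$ hold. The axiom says that no element has two $\gamma$-successors. Taking $A=B=\top$ makes $r$ *functional*.

A *model* of $\mathcal E$ and $\mathcal O$ is a structure that contains $\mathcal E$ and satisfies $\mathcal O$. In particular, distinct constants stay distinct (standard names, as in [1]). If a model exists, $\mathcal E$ is *consistent* with $\mathcal O$.

An *OMQ* is a triple $Q=(\mathcal O,\mathbf S,q)$ with $q$ a UCQ. For an $\mathbf S$-database $\mathcal D$, the set $Q(\mathcal D)$ contains the tuples over $\mathcal D$ that are in $q(\mathcal I)$ for all models $\mathcal I$ of $\mathcal D$ and $\mathcal O$. Two OMQs over $\mathbf S$ are *equivalent*, written $\equiv$, if they agree on all $\mathbf S$-databases, including inconsistent ones.

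Consistency and UCQ entailment are decidable [15]. For this purpose, role disjointness axioms can be moved into the query as extra disjuncts.

### C. Parameterized Complexity and CSPs

For a class $\mathbf Q$ of OMQs, Evaluation$(\mathbf Q)$ asks whether $\mathbf a\in Q(\mathcal D)$, given $Q\in\mathbf Q$, $\mathcal D$, and $\mathbf a$. With parameter $|Q|$, it is called p-Evaluation$(\mathbf Q)$. ETH states that 3SAT with $n$ variables cannot be solved in time $2^{o(n)}$. Running times refer to a RAM, and names have unit size.

A *hypergraph* $H$ is a finite vertex set covered by non-empty hyperedges. An instance $I$ of CSP$(H)$ lists, for each hyperedge $X$, a set $R_X$ of assignments to $X$. A *solution* is an assignment to all vertices whose restriction to each $X$ is in $R_X$. For a class $\mathbf H$, p-CSP$(\mathbf H)$ asks whether an instance over some $H\in\mathbf H$ has a solution, with parameter $|H|$.

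A *polymatroid* is a monotone submodular real set function $h$ with $h(\emptyset)=0$. The *$h$-width* of a tree decomposition is the largest $h$-value of a bag. The *submodular width* $\mathsf{subw}(H)$ is the supremum, over polymatroids $h$ with $h(X)\le1$ on all hyperedges, of the least $h$-width of a tree decomposition of $H$.

**Theorem 1** (Marx [5] for Points 1 and 2, Grohe [4] for Point 3). *Let $\mathbf H$ be a class of hypergraphs.*

1. *If $\mathbf H$ has bounded submodular width, p-CSP$(\mathbf H)$ is in FPT.*
2. *If $\mathbf H$ is recursively enumerable and has unbounded submodular width, p-CSP$(\mathbf H)$ is not in FPT unless ETH fails.*
3. *If $\mathbf H$ is recursively enumerable, has hyperedges of size at most two, and has unbounded tree width, p-CSP$(\mathbf H)$ is W[1]-hard.*

## III. OMQ Evaluation and Semantic Functional Width

### A. Functional Width

An *arc graph* is a simple undirected graph with a tuple of *roots* and a set of *arcs*, which are ordered pairs of adjacent vertices. For a structure $\mathcal E$ and tuple $\mathbf a$, the arc graph $G_{\mathcal O}(\mathcal E,\mathbf a)$ is the Gaifman graph with roots $\mathbf a$. Its arcs are the pairs $(a,b)$ such that $b\ne a$ is a $\gamma$-successor of $a$ for some $\gamma\in\mathcal O$. For a CQ $p$, we write $G_{\mathcal O}(p)$ and take the answer tuple as the roots.

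**Definition 1.** A *weighting* of a finite arc graph $G$ is a polymatroid $h$ on its vertices such that

- $h$ is zero on the set of roots,
- $h(e)\le1$ for every cell $e$, and
- $h(\{u,v\})=h(\{u\})$ for every arc $(u,v)$.

The *functional width* $\mathsf{fw}(G)$ is the supremum, over weightings $h$, of the least $h$-width of a tree decomposition of $G$. For $Q=(\mathcal O,\mathbf S,q)$, let $\mathsf{fw}(Q)$ be the maximum of $1$ and all $\mathsf{fw}(G_{\mathcal O}(p))$ with $p\in q$. The *semantic functional width* is
$$\mathsf{sfw}(Q)=\inf\{\mathsf{fw}(Q')\mid Q'\equiv Q\},$$
where $Q'$ may use any ontology.

Let $\mathsf{cl}(X)$ be the set of vertices reachable by zero or more arcs from $X$ or from a root. Put $c(X)=\mathsf{cl}(X)\setminus\mathsf{cl}(\emptyset)$. The hypergraph $H(G)$ has vertex set $c(V(G))$, and its hyperedges are the non-empty sets $c(e)$ with $e$ a cell. We shall use two observations.

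- **(C1)** Every weighting satisfies $h(\mathsf{cl}(X))=h(X)$, by submodularity.
- **(C2)** For $v\notin\mathsf{cl}(\emptyset)$, the vertices $u$ with $v\in c(\{u\})$ form a connected set. Hence replacing each bag of a tree decomposition by its closure gives a tree decomposition.

To compare finite arc graphs, write $G'\preceq G$ if there is a partial map $\varphi$ from $V(G)$ to $V(G')$ such that

- (i) the image of a cell is a cell or empty;
- (ii) $\varphi(\mathsf{cl}(X))\subseteq\mathsf{cl}(\varphi(X))$ for all $X$;
- (iii) for every tree decomposition of $G$, there is one of $G'$ in which each bag lies in $\mathsf{cl}(\varphi(B))$ for some bag $B$ of the former.

**Lemma 1.** *Let $G$ be a finite arc graph.*

1. *$\mathsf{fw}(G)=\mathsf{subw}(H(G))$, and this number is computable.*
2. *Let $t$ be the tree width of $G$ without its roots, with $t=-1$ if nothing remains. Then $\mathsf{fw}(G)\le t+1$. If $G$ has no arcs, then $\mathsf{fw}(G)\ge(t+1)/2$.*
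3. *The relation $\preceq$ is transitive, and $G'\preceq G$ implies $\mathsf{fw}(G')\le\mathsf{fw}(G)$.*
4. *We have $G'\preceq G$ if $G'$ arises by adding arcs, by identifying two adjacent vertices, or by identifying vertices $v,v'$ for which there are arcs $(u,v)$ and $(u,v')$. In an identification, edges, arcs, and roots pass to their images, and loops are discarded.*

**Proof.** (1) Let $b$ be a polymatroid with value at most $1$ on the hyperedges of $H(G)$. Since $c$ is monotone and preserves unions, $X\mapsto b(c(X))$ is a weighting of $G$. By (C2), applying $c$ to the bags turns a decomposition of $G$ into one of $H(G)$. This gives $\mathsf{subw}(H(G))\le\mathsf{fw}(G)$.

Conversely, by (C1), a weighting $h$ has value at most $1$ on the hyperedges. Adding $\mathsf{cl}(\emptyset)$ to all bags turns a decomposition of $H(G)$ into one of $G$ with the same $h$-width.

The weightings form a rational polytope, and only finitely many decompositions are relevant. The width is therefore obtained from finitely many linear programs.

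(2) For the upper bound, add the roots to all bags. For the lower bound, let $h(X)$ be half the number of non-roots in $X$.

(3) The maps compose, by (ii). If $h'$ is a weighting of $G'$, then $X\mapsto h'(\varphi(X))$ is one of $G$, by (i), (ii), and (C1). Now apply (iii) and (C1).

(4) For added arcs, use the identity. Otherwise, let $\varphi$ be the identification, which satisfies (i) and (ii). After closing the bags of a decomposition of $G$, some bag contains both identified vertices. So the images of the closed bags decompose $G'$. ∎

**Example 1.** Let $\mathcal O$ state that $r_1,\dots,r_n$ are functional subroles of $s$, and let $q$ be the Boolean CQ $\bigwedge_{i<j\le n}s(x_i,x_j)$. There are no arcs, so the functional width is at least $n/2$. If $s$ is in the schema, evaluation includes the search for an $n$-clique.

Now take the schema $\{r_1,\dots,r_n\}$. Replacing each occurrence of $s$ by some $r_i$, in all possible ways, gives an equivalent OMQ. In each of its CQs, all variables lie in $\mathsf{cl}(\{x_1\})$. The semantic functional width is thus $1$.

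### B. Evaluation on the Saturated Database

Put $\mathcal D^0=\mathcal D$. Obtain $\mathcal D^{i+1}$ from $\mathcal D^i$ by adding, for each cell $e$, all facts over $e$ that use a symbol of $\mathcal O$ and are entailed by $\mathcal D^i|_e$ and $\mathcal O$. The limit is the *saturation* $\mathsf{sat}_{\mathcal O}(\mathcal D)$. It has the same Gaifman graph as $\mathcal D$ and is contained in every model of $\mathcal D$ and $\mathcal O$.

A structure has an *$\mathcal O$-clash* if its restriction to some cell is inconsistent with $\mathcal O$, or if some element has two $\gamma$-successors for the same $\gamma\in\mathcal O$.

From now on, $Q=(\mathcal O,\mathbf S,q)$ is an OMQ, and $N\ge1$ bounds the number of variables in each CQ of $q$.

**Lemma 2.** *A database is consistent with $\mathcal O$ iff its saturation has no $\mathcal O$-clash. Moreover, one can compute a UCQ $q^\circ$ over the symbols of $Q$ such that*

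1. *$Q(\mathcal D)=q^\circ(\mathsf{sat}_{\mathcal O}(\mathcal D))$ for all consistent $\mathbf S$-databases $\mathcal D$;*
2. *$q^\circ(\mathcal I)\subseteq q(\mathcal I)$ for all models $\mathcal I$ of $\mathcal O$;*
3. *each $p^\circ\in q^\circ$ has at most $N$ variables, and $G_{\mathcal O}(p^\circ)\preceq G_{\mathcal O}(p)$ for some $p\in q$.*

### C. Covers

A *positive instance* is a consistent $\mathbf S$-database $\mathcal D$ with a tuple $\mathbf a\in Q(\mathcal D)$. Fix one, and put
$$G=G_{\mathcal O}(\mathsf{sat}_{\mathcal O}(\mathcal D),\mathbf a).$$

***Graphs over $G$.*** A *graph over $G$* is a possibly infinite graph $P$ with a root tuple, always denoted $\mathbf z$, and a graph homomorphism $\pi:P\to G$ with $\pi(\mathbf z)=\mathbf a$. A vertex $u$ lies *over* $\pi(u)$. The arcs of $P$ are the adjacent pairs that lie over arcs. A *morphism* is a graph homomorphism that commutes with $\pi$ and preserves the root tuple. Subgraphs must contain the roots but need not be induced.

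We call $P$ an *immersion* if, for every vertex $u$ and arc $(\pi(u),b)$, at most one neighbor of $u$ lies over $b$. An immersion is a *cover* if $\pi$ is onto and every $u$ has a neighbor over each neighbor of $\pi(u)$. Thus a cover may duplicate neighbors, except along arcs.

Let $\mathcal E$ be a structure with the same Gaifman graph as $\mathcal D$. Then $\mathcal E[P]$ is the structure on $V(P)$ in which every cell $e$ of $P$ carries a copy of $\mathcal E|_{\pi(e)}$. A morphism $P\to P'$ is a homomorphism $\mathcal E[P]\to\mathcal E[P']$.

***Supports.*** A finite graph $W$ over $G$ is a *support* if $\mathbf z\in q^\circ(\mathsf{sat}_{\mathcal O}(\mathcal D)[W])$. The *order* $\mathsf{ord}(P)$ is the least number of vertices of a subgraph of $P$ that is a support, or $\infty$ if there is none. Finite orders are at most $N$. Images of supports under morphisms are supports, so
$$\mathsf{ord}(P')\le\mathsf{ord}(P)\quad\text{whenever there is a morphism }P\to P'.\tag{1}$$

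***Completions.*** We say that $C$ *grows from* an induced subgraph $P$ if the other vertices can be arranged in a finite or infinite sequence in which each has at most one neighbor among $V(P)$ and its predecessors.

Let $P$ be a finite immersion. Obtain $P^{[0]}$ by adding an isolated vertex over each vertex of $G$ that $\pi$ misses. Obtain $P^{[j+1]}$ from $P^{[j]}$ as follows: whenever $u$ has no neighbor over a neighbor $b$ of $\pi(u)$, attach to $u$ a new leaf over $b$. The union $P^+$ of these graphs is a cover that grows from $P$. Put $\ell=|V(G)|^2+N$.

**Lemma 3.** *Let $P,P'$ be finite immersions, and let $C$ grow from $P$.*

1. *Every morphism from $P$ to a cover extends to $C$.*
2. *A finite subgraph of $C$ in which all non-roots have degree at least two lies in $P$.*
3. *If $P'$ grows from $P$, then $\mathsf{ord}(P'^+)=\mathsf{ord}(P^+)$.*
4. *Every morphism $P\to P'$ extends to $P^{[j]}\to P'^{[j]}$, for all $j$.*
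5. *$\mathsf{ord}(P^+)=\mathsf{ord}(P^{[\ell]})$.*

**Proof.** For Point 1, extend one vertex at a time. For Point 4, extend one round at a time. For Point 2, the last vertex of the subgraph outside $P$ would have degree at most one. For Point 3, Point 1 gives morphisms in both directions, and (1) applies.

For Point 5, consider a vertex $w$ added with parent $u$. The tree rooted at $w$ depends only on the pair $(\pi(u),\pi(w))$. This pair also determines the pairs of the children of $w$. So every pair that ever occurs does so within the first $|V(G)|^2$ rounds.

Take a support in $P^+$ with at most $N$ vertices. A connected component that meets $P^{[0]}$ lies in $P^{[N]}$. Any other component lies in the tree rooted at its earliest vertex, and can be moved to a copy of this tree that starts within the first $|V(G)|^2$ rounds. This gives a morphism from the support to $P^{[\ell]}$. ∎

The next lemma turns immersions into databases over the schema $\mathbf S$. It involves a second ontology $\mathcal O'$, which we need when comparing equivalent OMQs. Choose $d\ge1$ such that the saturations of $\mathcal D$ under $\mathcal O$ and $\mathcal O'$ are complete after $d$ rounds, and put
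$$\mathcal D_P=\mathcal D[P^{[d]}].$$
When no second ontology is mentioned, $\mathcal O'=\mathcal O$.

**Lemma 4.** *For every finite immersion $P$, the structure $\mathcal D_P$ is an $\mathbf S$-database, and*
$$\mathsf{sat}_{\mathcal O'}(\mathcal D)[P]\ \subseteq\ \mathsf{sat}_{\mathcal O'}(\mathcal D_P)\ \subseteq\ \mathsf{sat}_{\mathcal O'}(\mathcal D)[P^{[d]}].\tag{2}$$
*The database $\mathcal D_P$ is consistent with $\mathcal O$. If $P$ is a support, then $\mathbf z\in Q(\mathcal D_P)$. If $\mathbf z\in Q(\mathcal D_P)$, then $\mathsf{ord}(P^+)<\infty$.*

**Proof.** A vertex over an isolated constant carries the facts of that constant. Every other vertex of $P^{[d]}$ has a neighbor, since $d\ge1$. So $\mathcal D_P$ is a database.

The rightmost structure in (2) contains $\mathcal D_P$, and its cells are closed under the saturation rule. This gives the second inclusion.

For the first, we show $\mathcal D^i[P^{[d-i]}]\subseteq(\mathcal D_P)^i$ by induction on $i\le d$, with stages taken under $\mathcal O'$. The case $i=0$ is trivial. Let a fact of $\mathcal D^{i+1}[P^{[d-i-1]}]$ have set of constants $e$. If its projection is in $\mathcal D^i$, the induction hypothesis applies. Otherwise, the projection is entailed by $\mathcal O'$ and $\mathcal D^i|_{e'}$ for some cell $e'\supseteq\pi(e)$. The graph $P^{[d-i]}$ has a cell that contains $e$ and lies over $e'$. By induction, this cell carries a copy of $\mathcal D^i|_{e'}$ in $(\mathcal D_P)^i$. Hence the fact is in $(\mathcal D_P)^{i+1}$.

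The same argument proves (2) for $\mathcal O$. The cells of $\mathsf{sat}_{\mathcal O}(\mathcal D)[P^{[d]}]$ are consistent. Two $\gamma$-successors of a vertex $u$ lie over $\gamma$-successors of $\pi(u)$, and hence over the same constant $b$. If $b=\pi(u)$, both equal $u$. Otherwise $(\pi(u),b)$ is an arc, and they coincide because $P^{[d]}$ is an immersion. So there is no $\mathcal O$-clash. The remaining claims follow from (2) and Lemma 2. ∎

### D. A Characterization of Semantic Functional Width

Let $m$ be the largest finite value of $\mathsf{ord}(P^+)$ over all finite immersions $P$. It exists because $G=G^+$ is a support.

**Definition 2.** A finite immersion $K$ is *critical* if $\mathsf{ord}(K^+)=m$ and, subject to this, $K$ has the fewest vertices and then the fewest edges.

Maximizing the order prevents smallest supports from collapsing under morphisms into $K^+$. Minimizing $K$ forces them to use all of $K$.

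**Lemma 5.** *Let $K$ be critical.*

1. *All non-roots of $K$ have degree at least two.*
2. *Every support $W\subseteq K^+$ contains $K$. In particular, $|V(K)|\le N$.*
3. *Let $P$ be a finite immersion with $\mathsf{ord}(P^+)<\infty$. For every morphism $\rho:P\to K^+$, there is a morphism $\sigma:K\to P$ with $\rho\sigma=\mathrm{id}_K$. If such a $\rho$ exists, then $K\preceq P$.*

**Proof.** (1) If a non-root $v$ has degree at most one, then $K$ grows from $K-v$. By Lemma 3(3), this contradicts minimality.

(2) The inclusion of $W$ extends to a morphism $W^+\to K^+$. So $m\le\mathsf{ord}(W^+)<\infty$, and thus $\mathsf{ord}(W^+)=m$. The graph $W$ grows from its subgraph $W_0$ induced by $V(W)\cap V(K)$. Hence $\mathsf{ord}(W_0^+)=m$. Since $W_0$ is a subgraph of $K$, minimality gives $W_0=K$.

(3) Extend $\rho$ to $P^+$. By the choice of $m$, there is a support $W\subseteq P^+$ with at most $m$ vertices. Its image $\rho(W)$ is a support in $K^+$ and thus has at least $m$ vertices. So $\rho$ is an isomorphism from $W$ onto $\rho(W)$, which contains $K$ by Point 2. Let $\sigma$ be the inverse, restricted to $K$. By Point 1 and Lemma 3(2), its image lies in $P$.

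To show $K\preceq P$, define a partial map $\kappa$ from $K^+$ to $K$. It fixes $K$, sends each tree attached to $K$ to its point of attachment, and is undefined elsewhere. On every edge outside $K$, it is constant or undefined at both ends. Therefore $\varphi=\kappa\rho$ satisfies (i) and (ii). The preimages under $\sigma$ of the bags of a decomposition of $P$ decompose $K$, and $\sigma^{-1}(B)\subseteq\varphi(B)$. This gives (iii). ∎

A critical graph constrains every equivalent OMQ, even one whose ontology makes different roles functional.

**Lemma 6.** *Let $K$ be critical and $Q'=(\mathcal O',\mathbf S,q')\equiv Q$. Then $K\preceq F$, where $F$ is a forest or $F=G_{\mathcal O'}(p)$ for some $p\in q'$. In particular, $\mathsf{fw}(K)\le\mathsf{fw}(Q')$.*

**Proof.** We construct a finite immersion $P$ with a morphism to $K^+$ such that $\mathbf z\in Q'(\mathcal D_P)$ and $P\preceq F$ for a suitable $F$. Then $\mathbf z\in Q(\mathcal D_P)$, and Lemmas 4 and 5 give $K\preceq P\preceq F$. The width bound follows since a forest has a decomposition whose bags are cells.

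Put $\mathcal E=\mathsf{sat}_{\mathcal O'}(\mathcal D)$.

*Case 1: $\mathcal E$ has an $\mathcal O'$-clash, or $G_{\mathcal O'}(\mathcal E,\mathbf a)$ has an arc $(a,b)$ that is not an arc of $G$.*

In the first situation, take the inconsistent cell, or the offending element with the edges to its two $\gamma$-successors. In the second, take a vertex over $a$ with two neighbors over $b$. Add a separate isolated root for each position of $\mathbf a$.

The result $P$ is an immersion and a forest. It grows from its roots, so it maps to $K^+$. The structure $\mathcal E[P]$ has an $\mathcal O'$-clash. By (2), $\mathcal D_P$ is inconsistent with $\mathcal O'$, and so $\mathbf z\in Q'(\mathcal D_P)$. Take $F=P$.

*Case 2: otherwise.*

The consistency argument of Lemma 4 now also applies to $\mathcal O'$. Thus $\mathcal D_P$ is consistent with $\mathcal O'$ for every finite immersion $P$.

By Lemma 3(5), $K^{[\ell]}$ is a support. So $\mathbf z$ is an answer to $Q$, and hence to $Q'$, on $\mathcal D_{K^{[\ell]}}$. By Lemma 2 and (2), some $p^\circ\in q'^\circ$ has a homomorphism $g$ to $\mathcal E[K^+]$ that sends its answer tuple to $\mathbf z$. We modify $G_{\mathcal O'}(p^\circ)$ in three steps.

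1. Exhaustively identify adjacent vertices with the same $g$-image. Then $g$ is a graph homomorphism to $K^+$, and $\pi g$ is one to $G$.
2. By the case assumption, every existing arc lies over an arc of $G$. Add all other adjacent pairs that lie over arcs of $G$. We now have a graph over $G$.
3. While this graph is not an immersion, it has arcs $(u,v)$ and $(u,v')$ with $v\neq v'$ over the same constant. Since $K^+$ is an immersion, $g(v)=g(v')$. Identify $v$ and $v'$.

The result is a finite immersion $P$, and $g$ induces a morphism $P\to K^+$. Lemmas 1 and 2(3) give $P\preceq G_{\mathcal O'}(p)$ for some $p\in q'$.

The quotient map sends the variables of each atom of $p^\circ$ to a cell of $P$ that lies over the same constants as their $g$-images. It is therefore a homomorphism $p^\circ\to\mathcal E[P]$. By (2) and Lemma 2, $\mathbf z\in Q'(\mathcal D_P)$. ∎

We now let the positive instance vary. Take a critical $K$ and a support $W\subseteq K^+$ with at most $N$ vertices. Read $\mathsf{sat}_{\mathcal O}(\mathcal D)[W]$ as a CQ $p$ with answer tuple $\mathbf z$. We call $(p,K)$ a *critical pair* for $Q$, *arising from* $(\mathcal D,\mathbf a)$. It has three properties.

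- **(P1)** $G_{\mathcal O}(p)=W$, and $W$ grows from $K$, by Lemma 5(2).
- **(P2)** Some CQ of $q^\circ$ maps to $p$, preserving the answer tuple.
- **(P3)** $\mathbf a\in p(\mathsf{sat}_{\mathcal O}(\mathcal D))$, via $\pi$.

For a finite set $\Pi$ of critical pairs, let $q_\Pi$ be the union of their CQs. Call $\Pi$ *complete* if $\mathbf a\in q_\Pi(\mathsf{sat}_{\mathcal O}(\mathcal D))$ for all positive instances. Up to isomorphism, there are finitely many CQs with at most $N$ variables and the arity and symbols of $Q$. By (P3), a complete set exists.

**Theorem 2.** *If $\Pi$ is complete, then $Q_\Pi=(\mathcal O,\mathbf S,q_\Pi)$ is equivalent to $Q$, and*
$$\mathsf{sfw}(Q)=\mathsf{fw}(Q_\Pi)=\max\bigl(\{1\}\cup\{\mathsf{fw}(K)\mid(p,K)\in\Pi\}\bigr).$$

**Proof.** The two OMQs agree on inconsistent databases. On consistent ones, completeness gives $Q(\mathcal D)\subseteq Q_\Pi(\mathcal D)$. The converse follows from (P2) and Lemma 2(2).

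Let $k$ be the maximum on the right. By (P1), a weighting of $G_{\mathcal O}(p)$ restricts to one of $K$, and a decomposition of $K$ extends to $G_{\mathcal O}(p)$ by adding bags that are cells. So $\mathsf{sfw}(Q)\le\mathsf{fw}(Q_\Pi)\le k$. Lemma 6 gives $k\le\mathsf{sfw}(Q)$. ∎

## IV. Fixed-Parameter Tractability

We can now state the characterization.

**Theorem 3.** *Let $\mathbf Q$ be a recursively enumerable class of OMQs from $(\text{Horn-}\mathcal{ALCHIQ},\mathrm{UCQ})$. Assuming ETH, the following are equivalent:*

1. *p-Evaluation$(\mathbf Q)$ is in FPT;*
2. *there is a $k$ such that $\mathsf{sfw}(Q)\le k$ for all $Q\in\mathbf Q$.*

*The implication '2 ⇒ 1' holds without ETH. If Point 2 fails and the ontologies in $\mathbf Q$ have no at-most restrictions, then p-Evaluation$(\mathbf Q)$ is W[1]-hard.*

By Lemma 1(2), equivalence to OMQs of bounded tree width always implies Point 2. Without at-most restrictions there are no arcs, and Theorem 2 gives the converse. We then recover the criterion of [1].

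Theorem 3 follows from an unconditional statement about individual OMQs.

**Theorem 4.** *There is a computable function $f$ such that, from every OMQ $Q$, one can compute a finite set $\mathbf H(Q)$ of hypergraphs with the following properties.*

1. *$\mathsf{sfw}(Q)=\max(\{1\}\cup\{\mathsf{subw}(H)\mid H\in\mathbf H(Q)\})$.*
2. *Given $\mathcal D$ and $\mathbf a$, one can either detect that $\mathcal D$ is inconsistent, or construct at most $f(|Q|)$ CSP instances over hypergraphs from $\mathbf H(Q)$ such that $\mathbf a\in Q(\mathcal D)$ iff one of them has a solution.*
3. *Given $H\in\mathbf H(Q)$ and an instance $I$ of CSP$(H)$, one can construct a consistent $\mathbf S$-database $\mathcal D_I$ and a tuple $\mathbf z$ such that $I$ has a solution iff $\mathbf z\in Q(\mathcal D_I)$.*

*On inputs of size $n\ge2$, both reductions take time $f(|Q|)\,n\log n$ and have output size at most $f(|Q|)\,n$.*

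We show in Section VI that a complete set $\Pi$ can be computed, together with a positive instance from which each pair arises. Put
$$\mathbf H(Q)=\{H(K)\mid(p,K)\in\Pi\}.$$
Point 1 follows from Theorem 2 and Lemma 1(1). It remains to give the two reductions.

### A. From OMQs to CSPs

Tabulate the saturation rule for all one- and two-element structures over the symbols of $Q$. Then compute $\mathcal E=\mathsf{sat}_{\mathcal O}(\mathcal D)$ with a work list. A cell is revisited only when it gains a fact, and the number of facts on a cell is bounded in terms of $|Q|$. If $\mathcal E$ has a clash, report inconsistency.

Otherwise, $Q(\mathcal D)=q_\Pi(\mathcal E)$ by completeness and (P2). We treat each $(p,K)\in\Pi$ separately.

For each variable $u$ of $p$, let $L_u$ be the set of constants that satisfy $p|_{\{u\}}$ in $\mathcal E$. For each $i$ such that $u$ is the $i$th answer variable, intersect $L_u$ with $\{a_i\}$. Using (P1), remove the variables outside $K$ in reverse order of growth.

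- If $v$ has a remaining neighbor $u$, keep in $L_u$ only the constants that satisfy $p|_{\{u,v\}}$ together with some member of $L_v$.
- If $v$ has no remaining neighbor and $L_v$ is empty, discard the pair $(p,K)$.

It remains to decide whether $p|_{V(K)}$ has a homomorphism to $\mathcal E$ that respects the lists $L_u$.

For each cell $e$ of $K$, let $M_e$ be the set of list-respecting homomorphisms from $p|_{\mathsf{cl}(e)}$ to $\mathcal E$, with the closure taken in $K$. The values at the roots are prescribed. As $\mathcal E$ has no clash, the value at the tail of an arc determines the value at its head. So a member of $M_e$ is determined by its values on $e$, which form a cell of $\mathcal D$. Hence $M_e$ has $O(n)$ members, and we can list them by following arcs. Moreover, all members of all $M_e$ agree on $\mathsf{cl}(\emptyset)$.

If some $M_e$ is empty, discard the pair. Otherwise, output the instance of CSP$(H(K))$ given by
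$$R_X=\bigcap_{e\,:\,c(e)=X}\{g|_X\mid g\in M_e\}.$$
Every atom of $p|_{V(K)}$ lives on a cell. So the solutions, extended by the common values on $\mathsf{cl}(\emptyset)$, are exactly the required homomorphisms. For fixed $Q$, the construction uses $O(n)$ dictionary operations. This proves Point 2.

### B. From CSPs to OMQs

***The database.*** Let $(p,K)\in\Pi$ arise from the positive instance $(\mathcal D,\mathbf a)$, with $G$, $\ell$, and $d$ as in Section III. These objects depend only on $Q$. Let $I$ be an instance of CSP$(H(K))$, and let $R_\emptyset$ consist of the empty assignment. Define a graph $K_I$ as follows.

- Its vertices are the pairs $(u,\alpha)$ with $u\in V(K)$ and $\alpha\in R_{c(\{u\})}$.
- The vertices $(u,\alpha)$ and $(v,\beta)$ are adjacent if $\{u,v\}$ is an edge of $K$ and some member of $R_{c(\{u,v\})}$ extends both $\alpha$ and $\beta$.
- Its root tuple is that of $K$, with each root paired with the empty assignment.

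The map $\rho(u,\alpha)=u$ makes $K_I$ a graph over $G$ and is a morphism $K_I\to K$.

The graph $K_I$ is an immersion. Indeed, suppose that $(u,\alpha)$ has neighbors $(v,\beta)$ and $(v',\beta')$ over $b$, where $(\pi(u),b)$ is an arc. Then $v=v'$, because $K$ is an immersion. Since $(u,v)$ is an arc, $c(\{v\})\subseteq c(\{u\})$. Both $\beta$ and $\beta'$ thus equal $\alpha|_{c(\{v\})}$.

The reduction outputs the root tuple $\mathbf z$ and
$$\mathcal D_I=\mathcal D\bigl[K_I^{[\ell+d]}\bigr].$$
This is $\mathcal D_P$ for $P=K_I^{[\ell]}$, and hence a consistent $\mathbf S$-database. For fixed $Q$, the graph $K_I$ has size $O(|I|)$, and each of the $\ell+d$ rounds increases the size by a constant factor. This gives the required bounds.

***Correctness.*** Suppose that $s$ solves $I$. Then $u\mapsto(u,s|_{c(\{u\})})$ is a morphism $K\to K_I$. By Lemma 3(4), it extends to $K^{[\ell]}\to K_I^{[\ell]}$. The former graph is a support by Lemma 3(5), and so is the latter. Lemma 4 gives $\mathbf z\in Q(\mathcal D_I)$.

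Conversely, let $\mathbf z\in Q(\mathcal D_I)$. By Lemma 4, $\mathsf{ord}(K_I^+)<\infty$. Lemma 5(3) then provides a morphism $K\to K_I$ of the form $u\mapsto(u,\alpha_u)$. For every edge $\{u,v\}$ of $K$, the assignments $\alpha_u$ and $\alpha_v$ are compatible, and their union is in $R_{c(\{u,v\})}$.

By (C2), the vertices $u$ whose $\alpha_u$ is defined on a given variable form a connected set. So all $\alpha_u$ are compatible, and their union solves $I$. This completes the proof of Theorem 4. ∎

### C. Consequences

**Proof of Theorem 3.** The implication '2 ⇒ 1' follows from Points 1 and 2 of Theorem 4 and from Theorem 1(1).

Suppose that Point 2 fails. By enumerating $\mathbf Q$, compute for each $i\ge2$ an OMQ $Q_i\in\mathbf Q$ and a hypergraph $H_i\in\mathbf H(Q_i)$ with $\mathsf{subw}(H_i)\ge i$. Since $H_i$ has at least $i$ vertices, the class $\mathbf H$ of these hypergraphs is decidable, and a suitable index can be computed from each member.

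Theorem 4(3) is thus an fpt-reduction from p-CSP$(\mathbf H)$ to p-Evaluation$(\mathbf Q)$, and Theorem 1(2) applies. Without at-most restrictions, all hyperedges have size at most two. The tree width of $\mathbf H$ is unbounded because its submodular width is, so Theorem 1(3) applies. ∎

The reductions also preserve the exponent of a single OMQ.

**Corollary 1.** *Fix an OMQ $Q$ and a real $\lambda\ge1$. Then $Q$ can be evaluated in time $O(n^{\lambda+\varepsilon})$ for all $\varepsilon>0$ iff the same holds for CSP$(H)$ for every $H\in\mathbf H(Q)$.*

Every CSP$(H)$ with $H$ non-empty is itself an OMQ evaluation problem. Use one functional role $r_{X,v}$ for each hyperedge $X$ and each $v\in X$, take the Boolean CQ $\bigwedge r_{X,v}(y_X,x_v)$, and represent each listed assignment by a constant. Applied to a variant of the hypergraphs of Grohe and Marx [16], this encoding separates our criterion from that of [1].

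**Proposition 1.** *There are Boolean OMQs $Q_n$, $n\ge2$, whose ontologies only declare role names functional, such that $\mathsf{fw}(Q_n)\le3$ and every OMQ equivalent to $Q_n$ contains a CQ of tree width at least $n$.*

**Proof.** Use a variable $y_i$ for each $i\in\{1,\dots,2n+1\}$, and a variable $x_S$ for each $(n+1)$-element subset $S$. The CQ has the atoms $r_{i,S}(y_i,x_S)$ with $i\in S$. All these roles are functional and belong to the schema.

Let $X$ be the set of all $x_S$, and let $X_i=\{x_S\mid i\in S\}$. A weighting $h$ satisfies $h(X_i)\le h(\{y_i\})\le1$. Order $X$, and let $\delta_x$ be the increase of $h$ when $x$ is added to its predecessors. Submodularity gives $h(X_i)\ge\sum_{x\in X_i}\delta_x$. Summing over $i$ yields $(n+1)h(X)\le2n+1$. The decomposition with bags $X\cup\{y_i\}$ thus has $h$-width at most $3$.

For the lower bound, take the CQ itself as the positive instance $\mathcal D$. It is a model of the ontology and equals its saturation. Let $P$ be a finite immersion with $\mathsf{ord}(P^+)<\infty$. Then $\mathcal D[P^+]$ is a model of the ontology, so the CQ maps to it by Lemma 2(2). Each role name occurs once in $\mathcal D$, so this map is an injective morphism $G\to P^+$. By (1), $\mathsf{ord}(P^+)=\mathsf{ord}(G)$. By Lemma 3(2), the copy of $G$ lies in $P$. Hence $G$ is critical.

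Suppose that an equivalent OMQ has tree width at most $t$, where $t\ge1$. By Lemma 6 and (C2), $G$ has a decomposition into closed bags, each contained in the closure of at most $t+1$ vertices. Any two of the sets $S$ intersect, so any two members of $X$ share a bag. By the Helly property of subtrees, one bag contains $X$.

Among the vertices whose closure contains this bag, replace each $x_S$ by some $y_i$ with $i\in S$. We obtain at most $t+1$ indices that meet every $(n+1)$-element subset of $\{1,\dots,2n+1\}$. Therefore $t\ge n$. ∎

## V. PTime Combined Complexity

We turn to the question whether [1, Theorem 8] holds for non-full schemas. Here we use ordinary $\mathcal{EL}$ syntax and no functional roles.

**Theorem 5.** *There are an $\mathcal{EL}$-ontology $\mathcal O$, a schema $\mathbf S$ that omits just one of the symbols used, and a PTime-decidable class $\mathbf Q$ of OMQs $(\mathcal O,\mathbf S,q)$, with $q$ a Boolean CQ, such that*

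1. *every member of $\mathbf Q$ is equivalent to one of two fixed OMQs with ontology $\mathcal O$ and a single CQ of tree width at most one;*
2. *Evaluation$(\mathbf Q)$ is NP-complete, and NP-hard already on a fixed database.*

**Proof.** There is an oriented tree $T$ for which it is NP-complete to decide whether a given digraph $\Gamma$ has a homomorphism to $T$ [17], [18]. We may assume that $\Gamma$ maps to some directed path, since this is necessary for $\Gamma\to T$ and can be checked in PTime.

Let $\mathbf S$ consist of a role name $r$ and concept names $E$ and $B_t$ for $t\in V(T)$. The omitted concept name is $A$. The ontology contains
$$B_t\sqsubseteq A,\qquad E\sqsubseteq B_t,\qquad E\sqsubseteq\exists r.E$$
for all $t\in V(T)$, and
$$B_t\sqcap\exists r.B_{t'}\sqsubseteq E\qquad\text{whenever $(t,t')$ is not an edge of $T$.}$$

Let $q_T$ be $T$, with edges read as $r$-atoms and each vertex $t$ labeled $B_t$. Let $q_E=\exists x\,E(x)$. Let $q_\Gamma$ be the disjoint union of $q_T$ and a copy of $\Gamma$, with edges read as $r$-atoms and all vertices labeled $A$. Write $Q_T$, $Q_E$, and $Q_\Gamma$ for the resulting OMQs. The class $\mathbf Q$ consists of all $Q_\Gamma$.

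A model in which $E$ is non-empty has an infinite $r$-walk whose elements satisfy $A$ and all $B_t$. Both $T$ and $\Gamma$ map to this walk. So $Q_E$ implies $Q_\Gamma$.

If $\Gamma\to T$, every match of $q_T$ in a model of $\mathcal O$ extends to a match of $q_\Gamma$. Thus $Q_\Gamma\equiv Q_T$.

Suppose that $\Gamma\not\to T$, and that $Q_E$ is false on an $\mathbf S$-database $\mathcal D$. Then $\mathcal D$ has no $E$-fact and no match of the left side of an inclusion $B_t\sqcap\exists r.B_{t'}\sqsubseteq E$. Adding $A(a)$ for each fact $B_t(a)$ therefore yields a model. Since $A\notin\mathbf S$, every $A$-element of this model satisfies some $B_t$. Given a match of $q_\Gamma$, choosing such a $t$ for each vertex of $\Gamma$ would define a homomorphism $\Gamma\to T$. So $Q_\Gamma$ is false on $\mathcal D$, and $Q_\Gamma\equiv Q_E$. This proves Point 1.

We have shown that $Q_\Gamma$ holds on $\mathcal D$ iff $Q_E$ holds, or $Q_T$ holds and $\Gamma\to T$. The two fixed OMQs can be evaluated in PTime, so evaluation is in NP. On the database $q_T$, the OMQ $Q_T$ is true and $Q_E$ is false. There, $Q_\Gamma$ holds iff $\Gamma\to T$. ∎

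The class $\mathbf Q$ is in FPT, but not in PTime unless P = NP. Up to equivalence, it is the finite class $\{Q_T,Q_E\}$. Hence, unless P = NP, no condition that is invariant under equivalence of OMQs characterizes PTime evaluation over arbitrary schemas.

## VI. Computing Semantic Functional Width

The following result supplies the effectiveness used in Section IV. Its proof depends only on Section III.

**Theorem 6.** *Given $Q$, one can compute a complete set of critical pairs, with a positive instance from which each arises. Consequently, $\mathsf{sfw}(Q)$ is computable, and so is an equivalent OMQ of this functional width with the same ontology.*

**Proof.** Positive instances can be enumerated. For each of them, Lemma 3(5) makes $\mathsf{ord}(P^+)$ computable. By Lemma 5(2), it suffices to inspect immersions with at most $N$ vertices to find $m$ and a critical $K$. A support in $K^{[\ell]}$ then gives a critical pair.

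Start with $\Pi=\emptyset$ and add one such pair for each positive instance in turn. Only finitely many CQs occur up to isomorphism, so $\Pi$ eventually becomes complete, by (P3). It remains to decide completeness.

Let $(\mathcal D,\mathbf a)$ be a positive instance with $\mathbf a\notin q_\Pi(\mathsf{sat}_{\mathcal O}(\mathcal D))$. Choose a support $W\subseteq G$ with at most $N$ vertices. By Lemma 4, $(\mathcal D_W,\mathbf z)$ is a positive instance. Its saturation maps to that of $\mathcal D$, with $\mathbf z$ sent to $\mathbf a$. So it is also a counterexample to completeness. Its Gaifman graph grows from $W$ and has tree width at most $N$.

Being a counterexample is effectively expressible in monadic second-order logic with quantification over sets of constants and sets of facts. To see this, represent derived unary facts and loops by sets of constants. Represent the derived facts on an edge by marking a database fact on that edge, using one set for each role name and direction. The saturation is the least such set of facts that contains the database and is closed under the tabulated saturation rule. Absence of clashes, and the existence of a tuple that satisfies $q^\circ$ but not $q_\Pi$, are first-order properties of the saturation.

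Given a sentence of this logic and a number $N$, it is decidable whether the sentence has a finite model of tree width at most $N$ [19]. So completeness is decidable. The last claim follows from Theorem 2 and Lemma 1(1). ∎

## VII. Conclusion

Evaluating a Horn-$\mathcal{ALCHIQ}$ OMQ amounts to solving CSPs on finitely many computable hypergraphs. Any sharper algorithm or lower bound for such CSPs transfers to OMQs through Theorem 4.

Several questions remain. Our dependence on $|Q|$ is only shown to be computable, whereas [1] achieves a single exponential for $\mathcal{ELHI}_\bot$. We have not determined the complexity of computing $\mathsf{sfw}$. Transitive roles and nominals are not covered: with the former, supports can have unbounded size, and with the latter, derivations are no longer local.

## Appendix: Proof of Lemma 2

***Tree models.*** A *type* is a structure $\tau$ over the symbols of $Q$ that has a single element $t$, is consistent with $\mathcal O$, and contains all facts on $t$ that it entails with $\mathcal O$. We first construct a tree-shaped model $\mathcal U_\tau$ of $\tau$ and $\mathcal O$ that satisfies a CQ at $(t,\dots,t)$ only if $\tau$ and $\mathcal O$ entail this.

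Choose a countermodel for each CQ that is not entailed, and form the direct product. All axioms are Horn sentences, so the product is a model. It falsifies all these CQs, since the projections are homomorphisms.

Unravel the product along the non-backtracking walks from $t$ in its Gaifman graph, copying the facts of each cell. Every axiom concerns only an element and its incident cells, and these are preserved. The unraveling is thus a model, and it maps homomorphically to the product. This is $\mathcal U_\tau$. Its restriction to $t$ is $\tau$.

***Consistency.*** Let $\mathcal E=\mathsf{sat}_{\mathcal O}(\mathcal D)$. A clash in $\mathcal E$ clearly excludes a model.

Suppose that there is no clash. A consistent cell entails no new fact with a symbol outside $\mathcal O$, so the cells of $\mathcal E$ contain all facts they entail. In particular, each $\mathcal E|_{\{a\}}$ is a type. Form $\mathcal U$ by attaching to each constant $a$ of $\mathcal E$ a separate copy $\mathcal U_a$ of the corresponding tree model.

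Call a child $w$ of $a$ in $\mathcal U_a$ *redundant* if, for some $\gamma$, it is a $\gamma$-successor of $a$ and $a$ also has a $\gamma$-successor $b\ne a$ in $\mathcal E$. In this case, $\mathcal U_a|_{\{a,w\}}$ maps to every model of $\mathcal E|_{\{a,b\}}$ and $\mathcal O$ with $a$ fixed, and $\gamma$ forces $w$ to be sent to $b$. So every fact on $\{a,w\}$ is in $\mathcal E$ once $w$ is replaced by $b$.

Delete the subtrees rooted at redundant children. We claim that the result is a model.

- Existential restrictions hold because $b$ takes over from $w$.
- A constant $a$ has at most one $\gamma$-successor in $\mathcal E$ and at most one in $\mathcal U_a$. If both exist and differ, then neither is $a$, and the second was deleted. All remaining elements outside $\mathcal E$ keep their neighborhoods.
- The other axioms are conditions on single cells. They hold in the tree models and in the consistent, deductively closed cells of $\mathcal E$.

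So $\mathcal D$ is consistent, and $Q(\mathcal D)\subseteq q(\mathcal U)$.

***The rewriting.*** Choose $p\in q$ and a set $Y$ of non-answer variables. Keep only the edges of the Gaifman graph of $p$ that meet $Y$, and call the resulting connected components *blocks*. For each block $X$, choose a type $\tau_X$ that, with $\mathcal O$, entails $p|_X$ with all variables of $X\setminus Y$ sent to the element of $\tau_X$.

Form $p^\circ$ by collapsing each block $X$ to one variable, replacing the atoms inside $X$ by $\tau_X$, and keeping the atoms between blocks. The answer tuple passes to its image. Let $q^\circ$ consist of the CQs obtained from all such choices. It is computable because entailment is decidable.

Atoms between blocks involve only variables outside $Y$. A match of $p^\circ$ in a model of $\mathcal O$ therefore expands, block by block, to a match of $p$. This proves Point 2. Since every model of $\mathcal D$ and $\mathcal O$ contains $\mathcal E$, it also proves $q^\circ(\mathcal E)\subseteq Q(\mathcal D)$.

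Conversely, let $\mathbf a\in Q(\mathcal D)$, and take a homomorphism from some $p\in q$ to $\mathcal U$ that sends the answer tuple to $\mathbf a$. Let $Y$ be the set of variables mapped outside $\mathcal E$. Each block $X$ is mapped into a single $\mathcal U_a$, with $X\setminus Y$ sent to $a$. So $\tau_X=\mathcal E|_{\{a\}}$ is an admissible choice, and $X\mapsto a$ is a homomorphism $p^\circ\to\mathcal E$. This proves Point 1.

Finally, the concept atoms on a variable outside $Y$ belong to the type of its block. An arc between different blocks thus remains an arc. Hence $G_{\mathcal O}(p^\circ)$ arises from $G_{\mathcal O}(p)$ by identifying adjacent vertices and adding arcs. Point 3 follows from Lemma 1. ∎

## References

[1] P. Barceló, C. Feier, C. Lutz, A. Pieris. When is ontology-mediated querying efficient? *LICS*, 2019. Theorem numbers refer to arXiv:2003.07800.

[2] P. Barceló, V. Dalmau, C. Feier, C. Lutz, A. Pieris. The limits of efficiency for open- and closed-world query evaluation under guarded TGDs. *PODS*, 2020.

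[3] C. Feier. Characterising fixed parameter tractability for query evaluation over guarded TGDs. *ICDT*, 2022. arXiv:2101.11727.

[4] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.

[5] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60(6), 2013.

[6] H. Chen, G. Gottlob, M. Lanzinger, R. Pichler. Semantic width and the fixed-parameter tractability of constraint satisfaction problems. *IJCAI*, 2020.

[7] D. Figueira. Semantically acyclic conjunctive queries under functional dependencies. *LICS*, 2016.

[8] N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. *Theory Comput. Syst.* 64, 2020.

[9] C. Lutz, M. Przybyłko. Efficient answer enumeration in description logics with functional roles. *AAAI*, 2023.

[10] K. Deeds, T. C. Merkl, D. Paul-Pena, C. Seshadhri, V. Surianarayanan. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381, 2026.

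[11] I. Adler. Tree-width and functional dependencies in databases. *PODS*, 2008.

[12] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.

[13] T. Eiter, M. Ortiz, M. Šimkus, T.-K. Tran, G. Xiao. Query rewriting for Horn-SHIQ plus rules. *AAAI*, 2012.

[14] J. R. Stallings. Topology of finite graphs. *Invent. Math.* 71, 1983.

[15] B. Glimm, I. Horrocks, C. Lutz, U. Sattler. Conjunctive query answering for the description logic SHIQ. *JAIR* 31, 2008.

[16] M. Grohe, D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11(1), 2014.

[17] W. Gutjahr, E. Welzl, G. Woeginger. Polynomial graph-colorings. *Discrete Appl. Math.* 35, 1992.

[18] P. Hell, J. Nešetřil, X. Zhu. Complexity of tree homomorphisms. *Discrete Appl. Math.* 70, 1996.

[19] B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
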